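\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sharp Convergence Thresholds for an Active Set Descent Method on Convex Multiobjective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we determine when the iterates of the active set descent method of Gebken, Peitz and Dellnitz converge on convex multiobjective optimization problems (MOPs). We consider $C^2$ problems that satisfy the linear independence constraint qualification and the usual completeness assumption. With a constant activity tolerance, as in the original method, convergence of all bounded sequences is guaranteed if and only if the first of the two active set strategies is used alone and $\beta_0L\le 2$. Here $\beta_0$ is the initial step length and $L$ bounds the Hessians of the constraints. In all other cases we construct $C^\infty$ problems with one objective and two constraints on which the iterates can accumulate at a whole ball of minimizers, with arbitrarily slow convergence of the values. For a prescribed nonincreasing sequence of tolerances, we show that the iterates converge on all problems of our class if and only if the tolerances are square summable.
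\end{abstract}

\section{Introduction}
An optimization problem with several objectives usually has a continuum of optimal compromises, and a descent method is expected to select one of them. A theorem about accumulation points does not guarantee this, since the iterates might keep moving between different solutions forever. It is therefore important to know when the whole sequence converges.

For unconstrained convex \emph{multiobjective optimization problems} (MOPs), the answer is known. Under a mild completeness assumption, the steepest descent method of Fliege and Svaiter \cite{FS00} converges to a weakly Pareto optimal point (see \cite{DS05,FD14}, and \cite{BDIS95} for a single objective). There are analogous results for the projected gradient method \cite{DI04} and on manifolds of nonnegative curvature \cite{BFO12}.

For general constraints, Gebken, Peitz and Dellnitz \cite{GPD17} proposed a method with two active set strategies. Strategy~1 builds on \cite[Section 8]{FS00} and the feasible directions of Zoutendijk \cite{Zou60}. It adds all constraints that are within a tolerance $\epsilon$ of zero to the objectives. Strategy~2 moves along the boundary while this gives enough descent and falls back on Strategy~1 otherwise. In both cases, accumulation points satisfy a necessary optimality condition. The first question in \cite[Section 5.2]{GPD17} is whether the stronger result of \cite{FD14} extends to this method. To our knowledge, it has remained open. The guarantee for the later filter method in \cite{BeP22} also concerns subsequences.

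On the negative side, Wolfe \cite{Wol72} showed that a feasible gradient method can converge to a point which is not a solution. Smooth convex examples without convergence are known for central paths \cite{GGK05}, for exact line search and several other schemes \cite{BP22}, and for the Frank--Wolfe algorithm \cite{BCP22}. These examples do not cover the method of \cite{GPD17}, which takes bounded Armijo steps and does converge when there are no constraints.

The goal of this article is to answer the question of \cite{GPD17} with matching theorems and counterexamples. For convex $C^2$ problems which satisfy the linear independence constraint qualification and the completeness assumption, we prove the following.
\begin{itemize}
\item For a constant tolerance, convergence of all bounded sequences is guaranteed exactly for Strategy~1 with $\beta_0L\le2$, where $\beta_0$ is the initial step length and $L$ bounds the Hessians of the constraints (Theorem~\ref{thm:mainConst}). Strategy~2 fails for every choice of its parameters, already for one $C^\infty$ objective in three variables with two linear constraints.
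\item For prescribed nonincreasing tolerances $\epsilon_l$, convergence on all problems of the class is equivalent to $\sum_l\epsilon_l^2<\infty$ (Theorem~\ref{thm:mainVar}). If in addition $\sum_l\epsilon_l=\infty$, the limit is weakly Pareto optimal.
\end{itemize}
In the counterexamples behind these theorems, the accumulation points fill a ball of minimizers for an open set of initial points. For Strategy~1 with tolerances bounded away from zero, we show this when infeasible steps are shortened by backtracking or by stopping at the boundary. In the other cases, it holds for every step length that the method allows.

Our positive results use the quasi-Fej\'er argument of \cite{BDIS95,DS05}. Applied directly, it gives an error of order $\epsilon_l$ in each step, and we use Hoffman's bound \cite{Hof52} to reduce this to $\epsilon_l^2$. (A square integrability condition also appears, for a different parameter, in multiscale gradient flows \cite{AC10}.) The counterexamples share with \cite{GGK05,BP22} the idea of a convex function with an oscillating curve of partial minimizers. The main task is to force the method to follow such a curve.

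The article is organized as follows. In Section~\ref{sec:MO} we recall the setting and the method. In Section~\ref{sec:conv} we prove the positive results, and in Section~\ref{sec:ex} we show that they are sharp. Section~\ref{sec:concl} contains a conclusion and some open questions.

\section{Constrained multiobjective optimization}\label{sec:MO}
For $F:\R^n\to\R^m$ and $G:\R^n\to\R^{m_G}$ we consider
\begin{equation}\label{MOP}\tag{MOP}
\min_{x\in\R^n}F(x)\quad\text{s.t.}\quad G(x)\le0,
\end{equation}
where inequalities between vectors are meant componentwise. Affine equality constraints can be included by restricting everything to the affine subspace they define. Let $\cN$ be the feasible set and $I_\epsilon(x):=\{j:G_j(x)\ge-\epsilon\}$ the \emph{active set} with tolerance $\epsilon\ge0$. A point $x\in\cN$ is \emph{weakly Pareto optimal} if no $z\in\cN$ satisfies $F(z)<F(x)$.

\begin{definition}
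We call \eqref{MOP} a \emph{convex problem} if the following holds.
\begin{itemize}
\item[(A1)] All $F_i$ and $G_j$ are convex and $C^2$.
\item[(A2)] For every $x\in\cN$, the vectors $\nabla G_j(x)$, $j\in I_0(x)$, are linearly independent.
\item[(A3)] For every sequence $(x_l)_l$ in $\cN$ with $F(x_{l+1})\le F(x_l)$ for all $l$, there is some $z\in\cN$ with $F(z)\le F(x_l)$ for all $l$.
\end{itemize}
\end{definition}

(A1) and (A2) imply all the assumptions of \cite{GPD17}. (A3) is the completeness assumption used for unconstrained problems in \cite{DS05,FD14}. It holds if $\cN$ is compact, or if $m=1$ and a minimizer exists.

Let $\cF_\epsilon(x)$ be the family of all $F_i$ and all $G_j$ with $j\in I_\epsilon(x)$. The two strategies obtain their directions from
\begin{align}
&\min_{v\in\R^n}\ \max_{f\in\cF_\epsilon(x)}\ip{\nabla f(x)}{v}+\tfrac12\|v\|^2,\label{SP1}\tag{SP1}\\
&\min_{v\in\R^n}\ \max_i\ip{\nabla F_i(x)}{v}+\tfrac12\|v\|^2\quad\text{s.t.}\quad\ip{\nabla G_j(x)}{v}=0\quad\forall j\in I_0(x).\label{SP2}\tag{SP2}
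\end{align}
By the optimality conditions (cf.\ \cite[Section 3]{GPD17}), $v$ solves \eqref{SP1} iff $-v$ is a convex combination of the $\nabla f(x)$, $f\in\cF_\epsilon(x)$, and
\begin{equation}\label{eq:dir}
\ip{\nabla f(x)}{v}\le-\|v\|^2\quad\forall f\in\cF_\epsilon(x).
\end{equation}
In that case $-v$ is the shortest such combination, and equality holds in \eqref{eq:dir} for each $f$ with positive weight. The same is true for \eqref{SP2} with the projections of the $\nabla F_i(x)$ onto its feasible subspace. In particular, the optimal value of \eqref{SP2} is $\alpha_2(x)=-\frac12\|v\|^2$.

The method has parameters $\beta_0>0$, $\beta,\sigma\in(0,1)$ and $\eta\in(0,\infty]$. We allow tolerances $\epsilon_0\ge\epsilon_1\ge\dots>0$ that depend on the iteration. The numbers $\beta_0\beta^k$, $k=0,1,\dots$, are called \emph{trial lengths}. Let $\pi_I$ be a nearest point map onto $\cM_I:=\{x:G_j(x)=0\ \forall j\in I\}$. Given $x_l\in\cN$, iteration $l$ proceeds as follows.
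\begin{enumerate}
\item If $\alpha_2(x_l)>-\eta$, the step is of \emph{type 1}. Let $v_l$ solve \eqref{SP1} with $\epsilon=\epsilon_l$ and put $x(t):=x_l+tv_l$. Otherwise the step is of \emph{type 2}. Let $v_l$ solve \eqref{SP2} and put $x(t):=\pi_{I_0(x_l)}(x_l+tv_l)$.
\item Let $\hat t_l$ be the largest trial length with the Armijo property $F(x(t))<F(x_l)+\sigma tDF(x_l)v_l$. If $v_l=0$, let $\hat t_l:=\beta_0$.
\item If $x(\hat t_l)\in\cN$, let $t_l:=\hat t_l$. Otherwise the step is \emph{blocked}.
\begin{itemize}
\item For type 1, let $t_l^{\max}$ be the largest $t$ with $x(t)\in\cN$, and let $t_l^{\min}$ be the largest trial length not exceeding $t_l^{\max}$. Choose any $t_l\in[t_l^{\min},t_l^{\max}]$.
\item For type 2, choose $t_l\in(0,\hat t_l)$ with the Armijo property such that $x(t_l)\in\cN$ and $|I_0(x(t_l))|>|I_0(x_l)|$.
\end{itemize}
\item Set $x_{l+1}:=x(t_l)$.
\end{enumerate}
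An infinite sequence generated in this way is called a \emph{run}. We refer to $t_l=t_l^{\min}$ as the \emph{backtracking rule} and to $t_l=t_l^{\max}$ as the \emph{boundary rule}. Note that $t_l^{\min}>\beta t_l^{\max}$.

For a constant tolerance, this is Algorithm~2 of \cite{GPD17} (Strategy~1) if $\eta=\infty$, and Algorithm~3 (Strategy~2) if $\eta<\infty$. Termination corresponds to a run which becomes constant. In type 1 steps we have used that, by convexity, all $t\in(0,\hat t_l]$ have the Armijo property. In type 2 steps we apply the feasibility test to the projected point, which makes no difference for affine constraints. As noted in \cite{GPD17}, a suitable length may fail to exist in a blocked step of type 2. This does not happen in our examples.

\begin{lemma}\label{lem:basic}
For every run on a convex problem, the following holds.
\begin{enumerate}
\item $\sum_lt_l\|v_l\|^2<\infty$.
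\item If $\|\nabla^2F_i\|\le\delta$ for all $i$ and $\beta_0\delta<2(1-\sigma)$, then $\hat t_l=\beta_0$ whenever $x(t)=x_l+tv_l$.
\item If step $l$ is of type 1, $j\in I_{\epsilon_l}(x_l)$, $t\ge0$ and $\|\nabla^2G_j\|\le L$ between $x_l$ and $x(t)$, then
\[G_j(x(t))\le G_j(x_l)-t(1-Lt/2)\|v_l\|^2.\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\sigma t_l\|v_l\|^2\le F_1(x_l)-F_1(x_{l+1})$, so the first claim follows from (A3). The others follow from \eqref{eq:dir} and Taylor's formula.
\end{proof}

\section{Convergence in the convex case}\label{sec:conv}
We will use the following standard fact. If $D_l,a_l\ge0$ satisfy
\begin{equation}\label{eq:fejer}
D_{l+1}^2\le(1+a_l)D_l^2+a_l\ \text{ for all large }l,\qquad\sum_la_l<\infty,
\end{equation}
then $(D_l)_l$ converges. We apply it to $D_l=\|x_l-z\|$ with $z$ as in (A3). The difficulty is that an active constraint can have a larger value at $z$ than at $x_l$.

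\subsection{Square summable tolerances}
The next lemma shows that this effect is only of second order. It relies on Hoffman's bound \cite{Hof52}: for every matrix $A$ there is a constant $C_A$ such that every solvable system $Ah\le b$ has a solution with $\|h\|\le C_A\max_i\max\{-b_i,0\}$.

\begin{lemma}\label{lem:hoffman}
Assume (A1) and let $z\in\cN$. There is a constant $C$ such that for all $\epsilon\in[0,\epsilon_0]$ and all $x\in\cN$ with $F(z)\le F(x)$, the solution $v$ of \eqref{SP1} satisfies
\[\ip{v}{x-z}\le C(\epsilon^2+\|v\|^2).\]
\end{lemma}
\begin{proof}
Consider the linear system
\[\ip{\nabla f(z)}{h}\le f(x)-f(z)\quad\forall f\in\cF_\epsilon(x).\]
By convexity, it is solved by $h=x-z$. All right-hand sides are at least $-\epsilon$, because $F(z)\le F(x)$ and $G(z)\le0$. Since $z$ is fixed, only finitely many matrices occur. Hence there is a solution $h$ with $\|h\|\le C_1\epsilon$, where $C_1$ does not depend on $x$ or $\epsilon$. Taylor's formula on the ball of radius $C_1\epsilon_0$ around $z$ gives $f(z+h)\le f(x)+C_2\epsilon^2$. Using convexity at $x$, we obtain
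\[\ip{\nabla f(x)}{z+h-x}\le C_2\epsilon^2\quad\forall f\in\cF_\epsilon(x).\]
As $-v$ is a convex combination of these gradients, $\ip{v}{x-z}\le C_2\epsilon^2+C_1\epsilon\|v\|$.
\end{proof}

This yields the desired extension of the unconstrained result. The second part adapts the step length estimates of \cite[Section 3.2]{GPD17}.

\begin{theorem}\label{thm:l2}
If $\sum_l\epsilon_l^2<\infty$, then every run on a convex problem converges. If in addition $\sum_l\epsilon_l=\infty$, then the limit is weakly Pareto optimal.
\end{theorem}
\begin{proof}
Let $z$ be any point as in (A3) and $D_l:=\|x_l-z\|$. For a step of type 1, Lemma~\ref{lem:hoffman} gives
\[D_{l+1}^2\le D_l^2+2C\beta_0\epsilon_l^2+(2C+\beta_0)t_l\|v_l\|^2.\]
For a step of type 2, we have $\|v_l\|\ge\sqrt{2\eta}$ and $x_l\in\cM_{I_0(x_l)}$. Therefore
\[\|x_{l+1}-x_l\|\le2t_l\|v_l\|\le2t_l\|v_l\|^2/\sqrt{2\eta}=:e_l,\]
and $D_{l+1}^2\le(1+e_l)D_l^2+e_l+e_l^2$. By Lemma~\ref{lem:basic}, \eqref{eq:fejer} holds. Thus the run is bounded and has an accumulation point $\bar x\in\cN$. Since $F(\bar x)\le F(x_l)$ for all $l$, we may take $z=\bar x$, which shows $x_l\to\bar x$.

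Now let $\sum_l\epsilon_l=\infty$ and assume that $F(z)<F(\bar x)$ for some $z\in\cN$. By convexity and (A2), a small perturbation $h$ of $z-\bar x$ satisfies $\ip{\nabla f(\bar x)}{h}<0$ for all $f\in\cF_0(\bar x)$. For large $l$ we have $I_{\epsilon_l}(x_l)\subseteq I_0(\bar x)$, so $\ip{v_l}{h}$ has a positive lower bound in the late steps of type 1. Hence $\liminf_l\|v_l\|>0$ over both types, and $\sum_lt_l<\infty$.

By (A2) and the implicit function theorem, $\operatorname{dist}(y,\cM_I)=O(\sum_{j\in I}|G_j(y)|)$ near $\bar x$ for every $I\subseteq I_0(\bar x)$. It follows that $x(t)=x_l+tv_l+O(t^2\|v_l\|^2)$ and
\[F_i(x(t))\le F_i(x_l)+t\ip{\nabla F_i(x_l)}{v_l}+O(t^2\|v_l\|^2),\]
uniformly for large $l$ and small $t$. So $\liminf_l\hat t_l>0$, and all late steps are blocked. A blocked step of type 2 increases $|I_0|$, so among any $m_G+1$ consecutive late steps there is one of type 1. Since $(\epsilon_l)_l$ is nonincreasing, its sum over the steps of type 1 diverges.

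In a late step of type 1, $t_l^{\max}<t_l/\beta$ is small. By Lemma~\ref{lem:basic}(3), a constraint that vanishes at $x(t_l^{\max})$ is then not in $I_{\epsilon_l}(x_l)$. Its value changes by more than $\epsilon_l$, so $t_l\ge c\epsilon_l$ with a constant $c>0$. This contradicts $\sum_lt_l<\infty$.
\end{proof}

\subsection{Constant tolerances}
For a constant tolerance, the errors in Lemma~\ref{lem:hoffman} are not summable. They can still be avoided if no step increases an active constraint.

\begin{theorem}\label{thm:short}
Let $\epsilon_l=\epsilon$ for all $l$, $\eta=\infty$ and $\beta_0L\le2$. Then every bounded run on a convex problem with $\|\nabla^2G_j\|\le L$ for all $j$ converges.
\end{theorem}
\begin{proof}
Let $z$ be an accumulation point. We claim that $G_j(z)\le G_j(x_l)$ for all large $l$ and all $j\in I_\epsilon(x_l)$. By Lemma~\ref{lem:basic}(3), $G_j$ does not increase in steps in which it is active. This proves the claim if $j$ is eventually always active.

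Otherwise $j$ is inactive infinitely often. By Lemma~\ref{lem:basic}(1) and boundedness, for each $\delta>0$ we eventually have $G_j(x_{l+1})-G_j(x_l)\le\delta$. From the next inactive iteration on, induction gives $G_j(x_l)\le-\epsilon+\delta$. Hence $G_j(z)\le-\epsilon$, and the claim follows.

For large $l$, convexity now gives $\ip{\nabla f(x_l)}{z-x_l}\le0$ for all $f\in\cF_\epsilon(x_l)$. Thus $\|x_{l+1}-z\|^2\le\|x_l-z\|^2+\beta_0t_l\|v_l\|^2$, and \eqref{eq:fejer} shows $x_l\to z$.
\end{proof}

\section{Counterexamples}\label{sec:ex}
We now show that both theorems are sharp. All examples have one objective, whose minimum on $\cN$ is $F(0)=0$, so (A3) holds. Throughout this section, $\beta_0$, $\beta$ and $\sigma$ are arbitrary. We fix $d\ge1$, the closed unit ball $B\subseteq\R^d$ and a dense sequence $(\xi_k)_{k\ge1}$ in $B$.

\subsection{Convex functions with moving minimizers}
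In the examples, a variable $r$ measures the distance to a face of the feasible set. The first lemma lets us prescribe how the minimizer in the other variables depends on $r$.

\begin{lemma}\label{lem:phi}
Let $\nu\in\{2,\infty\}$. Let $w:\R\to[0,\infty)$ and $b:\R\to\R^{n'}$ be $C^\nu$ with compact support, $w(0)=0$ and $\|b\|\le2w$. For every $\delta>0$ there are $c\in(0,\delta]$ and a convex $C^\nu$ function $\varphi:\R\times\R^{n'}\to[0,\infty)$ with $\|\nabla^2\varphi\|\le\delta$ such that for $\|p\|\le2$,
\begin{equation}\label{eq:phi}
\nabla_p\varphi(r,p)=c\,(w(r)p-b(r)),\quad cw(r)\le\delta,\quad\varphi(r,p)\le\tfrac\delta2r^2,\quad\|\nabla\varphi(r,p)\|\le\delta|r|.
\end{equation}
\end{lemma}
\begin{proof}
A function $f\ge0$ on $\R$ with $|f''|\le K$ satisfies $(f')^2\le2Kf$ (Glaeser's inequality), because $f(r)+sf'(r)+Ks^2/2\ge0$ for all $s$. Applying this to $w$ and to the functions $2w+b_i$ gives $|w'|+\|b'\|=O(\sqrt w)$. Let $W(r,p):=\frac12w(r)\|p\|^2-\ip{b(r)}{p}$. For $\|p\|\le3$ and a suitable constant $C$, the second derivative of $W$ in a direction $(a,h)$ is at least
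\[-Ca^2-2C\sqrt{w(r)}\,|a|\,\|h\|+w(r)\|h\|^2\ge-(C+C^2)a^2.\]
Let $\Theta(p):=\vartheta(\|p\|)$, where $\vartheta(s)=0$ for $s\le2$ and $\vartheta''(s)=e^{-1/(s-2)}$ for $s>2$. Then $\Theta$ is smooth and convex. Its Hessian is bounded, and it is positive definite for $\|p\|>2$. Choose a smooth function $\chi$ with $\chi(p)=1$ for $\|p\|\le3$ and $\chi(p)=0$ for $\|p\|\ge4$, and set
\[\Phi(r,p):=M(r^2+\Theta(p))+\chi(p)W(r,p).\]
For large $M$ this function is convex. For $\|p\|\le3$ this follows from the estimate above. For $3\le\|p\|\le4$, the Hessian of $r^2+\Theta$ is uniformly positive definite and that of $\chi W$ is bounded. For $\|p\|\ge4$ it is clear.

At the points $(0,p)$ with $\|p\|\le2$, both $\Phi$ and $\nabla\Phi$ vanish. In particular, $\Phi\ge0$. Since $\nabla^2\Phi$ and $w$ are bounded, $\varphi:=c\Phi$ has all the stated properties for small $c$.
\end{proof}

By \eqref{eq:phi}, a short gradient step moves $p$ part of the way towards $b(r)/w(r)$. The following lemma describes the effect of many such steps.

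\begin{lemma}\label{lem:track}
Let $y_0\in B$ and $y_{l+1}=y_l+\theta_l(h_l-y_l)$ with $\theta_l\in[0,1]$ and $h_l\in B$. Assume that for each large $k$ there is a finite set $T_k$ of consecutive indices on which $h_l=\xi_k$, and that $\sum_{l\in T_k}\theta_l\to\infty$. Then the set of accumulation points of $(y_l)_l$ is $B$.
\end{lemma}
\begin{proof}
All $y_l$ lie in $B$. The index $l=1+\max T_k$ tends to infinity with $k$, and for this index we have $\|y_l-\xi_k\|\le2\exp(-\sum_{i\in T_k}\theta_i)\to0$.
\end{proof}

\subsection{Constant tolerances}
In this subsection we only assume that $\epsilon_l\ge\epsilon>0$ for all $l$. Let $g:\R\to B$ be smooth, with each derivative bounded and $g=\xi_k$ on $[k^2,k^2+k]$ for all $k\ge1$. For $r>0$ put
\[\Gamma(r):=\big(r/2,\ g(-\log r)\big)\in\R\times\R^d.\]
Let $w\ge0$ be $C^\infty$, supported in $[0,2]$ and positive on $(0,1]$. All derivatives of $w$ vanish at $0$, and each derivative of $\Gamma$ grows at most polynomially in $1/r$. Hence $b:=w\Gamma$ extends by zero to a $C^\infty$ function. Writing $p=(q,y)\in\R\times\R^d$, Lemma~\ref{lem:phi} provides a function $\varphi$ with
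\[\nabla_p\varphi(r,p)=cw(r)(p-\Gamma(r))\quad\text{for }r>0,\ \|p\|\le2.\]
The constraints below will enforce $q\le r$. Then $r$ can only tend to zero if $q$ keeps following its target $r/2$, and this forces $y$ to follow its target as well.

\begin{lemma}\label{lem:follow}
Let $(\rho_l)_l$ be a positive null sequence. Then $w$ can be chosen such that the following holds. Assume that $y_0\in B$, $r_l\to0$ and, for all $l$,
\begin{equation}\label{eq:follow}
0<r_l/2\le q_l\le r_l\le1,\qquad p_{l+1}=p_l+\theta_l(\Gamma(r_l)-p_l),\qquad0\le\theta_l\le\min\{1,w(r_l)\}.
\end{equation}
Then the set of accumulation points of $(y_l)_l$ is $B$, and $r_l/\rho_l\to\infty$.
\end{lemma}
\begin{proof}
Choose increasing positive integers $N_k$ with $\rho_l\le e^{-2k}$ for $l\ge N_k$. Choose $w$ such that $w\le1/N_k$ on $(0,2e^{-k}]$ for all $k$. A sum of bump functions with sufficiently small positive coefficients achieves this.

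By \eqref{eq:follow}, $q_l\ge q_{l+1}\ge(1-\theta_l/2)q_l\ge e^{-\theta_l}q_l$. So $s_l:=-\log q_l$ tends to infinity and satisfies $0\le s_{l+1}-s_l\le\theta_l\le1$. For large $k$, let $T_k:=\{l:k^2+1\le s_l\le k^2+k\}$. Then $\sum_{l\in T_k}\theta_l\ge k-2$. Since $s_l-\log2\le-\log r_l\le s_l$, we have $g(-\log r_l)=\xi_k$ on $T_k$, and Lemma~\ref{lem:track} applies.

Once $s_l\ge k$, the increments of $(s_l)_l$ are at most $1/N_k$. For $k\ge s_0$, the inequality $s_l\ge k+2$ therefore implies $l\ge N_k$. Taking $k=\lfloor s_l\rfloor-2$ gives $\rho_l\le e^{6-2s_l}\le e^6r_l^2$ for large $l$.
\end{proof}

From now on, $(\rho_l)_l$ is an arbitrary positive null sequence and $w$ is chosen accordingly. The unit vectors of the variables $r$ and $q$ are denoted by $e_r$ and $e_q$.

\subsubsection{Strategy 1 -- Curved constraints}
The Armijo property only involves the objectives. If $\beta_0L>2$, a full step can therefore increase an active constraint. We use this to make the relevant stopping points with $r>0$ unstable.

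\begin{theorem}\label{thm:S1}
Let $\eta=\infty$, $\inf_l\epsilon_l>0$ and $\beta_0L>2$. There are a convex problem in $\R^{d+3}$, with one linear objective and two $C^\infty$ constraints satisfying $\|\nabla^2G_j\|\le L$, and a nonempty open set $U\subseteq\cN$ with the following property. For every run from $U$ with the backtracking rule or the boundary rule, the set of accumulation points is the ball of minimizers $\{0\}\times B$, and $(F(x_l)-\min_\cN F)/\rho_l\to\infty$.
\end{theorem}
\begin{proof}
Let $\delta\le\min\{1/2,L,1/\beta_0\}$. For $x=(r,u,q,y)$ with $u\in\R$ define
\[F(x):=\kappa r,\qquad G_1(x):=-r+\tfrac L2u^2+\varphi(r,p),\qquad G_2(x):=G_1(x)+q.\]
We choose $\kappa>0$ and a compact neighborhood $J$ of $\kappa/(1+\kappa)$ such that
\begin{equation}\label{eq:J}
\mu>\tfrac12,\qquad\beta_0L\mu>2,\qquad\beta_0\beta^kL\mu\ne1\qquad\forall\mu\in J,\ k\ge0.
\end{equation}
This is possible since the first two conditions hold near $\mu=1$ and the third excludes a discrete set.

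Feasible points satisfy $Lu^2/2\le r$ and $q\le r$, so $F\ge0$ on $\cN$. Both constraints are negative at $(1,0,0,0)$, so $\nabla G_j\ne0$ wherever $G_j=0$. If both vanish, then $q=0$, and for the same reason the restriction of $G_1$ to $\{q=0\}$ has a nonzero gradient. Thus $\nabla G_1$ and $e_q$ are independent, and (A2) holds.

Let $r^*\le\min\{1,\epsilon\}$ be small, and let $S$ be the set of feasible points with $0<r\le r^*$, $q\ge r/2$, $u\ne0$ and $y\in B$. By \eqref{eq:phi}, its interior $U$ is nonempty. We show that the runs stay in $S$.

At $x_l\in S$ both constraints are active, since $G_2\ge G_1\ge-r_l$. Let $v=-(1-\mu_l)\nabla F-\mu_l\nabla G_1$ solve \eqref{SP1} with $G_2$ omitted. Its component $v_q=-\mu_lcw(r_l)(q_l-r_l/2)$ is nonpositive. Hence \eqref{eq:dir} also holds for $G_2$, and $v=v_l$. Comparing $-v$ with $(\nabla F+\kappa\nabla G_1)/(1+\kappa)$ and computing the component $v_r$, we get
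\[\|v\|\le L|u_l|+\delta r_l\le\sqrt{2Lr^*}+\delta r^*,\qquad\mu_l=\frac{\kappa+v_r}{1+\kappa-\partial_r\varphi(r_l,p_l)}.\]
We fix $r^*$ so small that this implies $\mu_l\in J$. Now
\begin{equation}\label{eq:u}
u_{l+1}=(1-t_lL\mu_l)u_l.
\end{equation}
We have $\hat t_l=\beta_0$, and $t_l^{\max}\ge2/L$ in blocked steps by Lemma~\ref{lem:basic}(3). So $t_l\ge2\beta/L$, and $t_l$ is either a trial length or at least $2/L$. By \eqref{eq:J}, $u_{l+1}\ne0$. Moreover, \eqref{eq:follow} holds with $\theta_l=t_l\mu_lcw(r_l)$. Since $F$ decreases and $x_{l+1}$ is feasible, $r_l>r_{l+1}\ge q_{l+1}\ge r_l/2$. Thus $x_{l+1}\in S$.

Assume that $r_l\to\bar r>0$. By Lemma~\ref{lem:basic}(1), $v_l\to0$. Since $w(\bar r)>0$, this gives $u_l\to0$ and $p_l\to\Gamma(\bar r)$. At the limit point we have $G_1\le G_2\le-\bar r/2+\bar r^2/4<0$. Hence $t_l=\beta_0$ for all large $l$. But then \eqref{eq:J} and \eqref{eq:u} give $|u_{l+1}|>|u_l|>0$, which is a contradiction. So $r_l\to0$ and $u_l\to0$, and Lemma~\ref{lem:follow} completes the proof.
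\end{proof}

\subsubsection{Strategy 2 -- Linear constraints}
For affine constraints, bounded runs of Strategy~1 with a constant tolerance always converge by Theorem~\ref{thm:short}. Strategy~2 loses this property, although its steps of type 2 have finite total length. In the following example, every step of type 1 leaves a facet and the next step returns to it.

\begin{theorem}\label{thm:S2}
Let $\eta<\infty$ and $\inf_l\epsilon_l>0$. There are a convex problem in $\R^{d+2}$, with one $C^\infty$ objective and two linear constraints, and a nonempty open set $U\subseteq\cN$ with the following property. From each point of $U$ there is exactly one run. Its set of accumulation points is the ball of minimizers $\{0\}\times B$, and $(F(x_l)-\min_\cN F)/\rho_l\to\infty$.
\end{theorem}
\begin{proof}
Let $\kappa:=\sqrt{3\eta}$, $\delta\le\kappa/10$ and $\beta_0\delta\le(1-\sigma)/2$. For $x=(r,q,y)$ define
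\[F(x):=\kappa r+\varphi(r,p),\qquad G_1(x):=-r,\qquad G_2(x):=q-r.\]
Let $U$ be given by $0<r<\frac12\min\{1,\epsilon,\beta_0\kappa\}$, $r/2<q<r$ and $\|y\|<1$. We show by induction that $0<r_l/2\le q_l\le r_l\le1.05\,r_0$ and $y_l\in B$. At such a point, \eqref{eq:phi} gives
\[\|\nabla F(x_l)-\kappa e_r\|\le\kappa/10,\qquad F(x_l)\le1.05\,\kappa r_l.\]
As $F\ge\kappa r$ everywhere and $F$ decreases, we have $r_{l+1}\le1.05\min\{r_0,r_l\}$. There are two cases, and $\hat t_l=\beta_0$ in both by Lemma~\ref{lem:basic}(2).

\textbf{Case 1:} $q_l<r_l$. Then $I_0(x_l)=\emptyset$ and $\alpha_2(x_l)\le-\frac12(0.9\kappa)^2<-\eta$. The step is of type 2 with $v_l=-\nabla F(x_l)$. For $t\le\beta_0$, the $p$-component of $x(t)$ is $p_l+tcw(r_l)(\Gamma(r_l)-p_l)$, so $q$ stays at least $r_l/2$. The $r$-component of $x(\beta_0)$ is at most $r_l-0.9\beta_0\kappa<0$. Hence the step is blocked, and there is exactly one admissible length. It leads to $r_{l+1}=q_{l+1}>0$, and \eqref{eq:follow} holds with $\theta_l=t_lcw(r_l)$.

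\textbf{Case 2:} $q_l=r_l$. Then $I_0(x_l)=\{2\}$. The projection of $\nabla F(x_l)$ onto $\{q=r\}$ has norm at most $(1/\sqrt2+1/10)\kappa<\sqrt{2\eta}$. The step is of type 1, and both constraints are in $I_{\epsilon_l}(x_l)$. Let $v=-\lambda_l\nabla F+(1-\lambda_l)e_r$ solve \eqref{SP1} with $G_2$ omitted. Again $v_q\le0$, so $v=v_l$. Comparison with $(\nabla F-\kappa e_r)/(1+\kappa)$ shows $\|v\|\le1/10$. Since $v_r=1-\lambda_l(1+\partial_rF)$, we get
\[\lambda_l\ge0.9/(1+1.1\kappa).\]
Both constraints decrease along $v_l$, so $t_l=\beta_0$. Thus \eqref{eq:follow} holds with $\theta_l=\beta_0\lambda_lcw(r_l)\in(0,1/2]$, and
\[\tfrac34r_l\le q_{l+1}=(1-\theta_l/2)q_l<r_l\le r_{l+1}\le1.05\,r_l.\]

This completes the induction and shows that the cases alternate. The sequence $(q_l)_l$ is nonincreasing. If its limit were positive, the $\theta_l$ in Case 2 would be bounded away from zero, which contradicts the last display. So $r_l\le2q_l\to0$, and Lemma~\ref{lem:follow} applies.
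\end{proof}

The runs in both examples are bounded. Together with Theorem~\ref{thm:short}, they give the following answer for the original method.

\begin{theorem}\label{thm:mainConst}
Fix the parameters of the method, a constant tolerance and $L\ge0$. All bounded runs on all convex problems with $\|\nabla^2G_j\|\le L$ for all $j$ converge if and only if $\eta=\infty$ and $\beta_0L\le2$.
\end{theorem}

\subsection{Vanishing tolerances}
Decreasing the tolerance during the iteration is suggested in \cite[Section 3.2.1]{GPD17}. If it decreases too slowly, the tolerance itself can lead the iterates along the curve of minimizers. In this subsection, a step of type 1 is called \emph{slow} if all constraints are in $I_{\epsilon_l}(x_l)$, and \emph{fast} otherwise. We write $\lambda_l$ for the weight of $\nabla F(x_l)$ in $-v_l$.

\begin{theorem}\label{thm:vanish}
Let $\eta\in(0,\infty]$, $\epsilon_l\to0$ and $\sum_l\epsilon_l^2=\infty$. There are a convex problem in $\R^{d+2}$, with one $C^2$ objective and two linear constraints, and a nonempty open set $U\subseteq\cN$ such that for every run from $U$, the set of accumulation points is the ball of minimizers $\{0\}\times B$.
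\end{theorem}
\begin{proof}
\textbf{Step 1: The problem.} Choose successive finite sets $J_k$ of consecutive indices such that, with $a_k:=\min_{l\in J_k}\epsilon_l$ and $A_k:=\max_{l\in J_k}\epsilon_l$,
\[\sum_{l\in J_k}\epsilon_l^2\ge k^2,\qquad2(k+1)A_{k+1}<\frac{a_k}{2k}.\]
Let $\zeta:\R\to[0,1]$ be smooth, with $\zeta=0$ on $(-\infty,1/2]$ and $\zeta=1$ on $[1,\infty)$. Put
\[w_k(r):=\frac{r^2}{k}\,\zeta(kr/a_k)\,\zeta(kA_k/r)\quad\text{for }r>0,\]
and $w_k(r):=0$ otherwise. These functions have disjoint supports, and $w_k(r)=r^2/k$ on $[a_k/k,kA_k]$. For $j=0,1,2$ we have $|w_k^{(j)}(r)|\le C|r|^{2-j}/k$ with $C$ independent of $k$. Hence $w:=\sum_kw_k$ and $b:=\sum_kw_k\xi_k$ are $C^2$.

Let $0<\kappa\le1/28$, $2\kappa^2<\eta$, $\delta\le\kappa/2$ and $\beta_0\delta\le(1-\sigma)/2$. With $\varphi$ from Lemma~\ref{lem:phi}, define for $x=(r,q,y)$
\[F(x):=\kappa r+\varphi(r,y),\qquad G_1(x):=q-r,\qquad G_2(x):=r-2q.\]
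On $\cN$ we have
\begin{equation}\label{eq:slack}
r=2|G_1(x)|+|G_2(x)|.
\end{equation}
Let $U$ be the set of interior points of $\cN$ with $r<1/2$ and $\|y\|<1$.

\textbf{Step 2: General properties of a run.} At feasible points with $r\le1$ and $y\in B$, we have $\kappa r\le F\le2\kappa r$, $\partial_rF\ge\kappa/2$ and $\|\nabla F\|\le3\kappa/2$. A step from such a point is of type 1, has $\hat t_l=\beta_0$ and satisfies
\[y_{l+1}=y_l+\theta_l(h_l-y_l),\qquad\theta_l=t_l\lambda_lcw(r_l)\le1.\]
Here $h_l=\xi_k$ if $w_k(r_l)>0$, and $h_l=0$ if $w(r_l)=0$. Since $F$ does not increase, induction shows that $y_l\in B$ and $r_l\le1$ for all $l$, and that
\begin{equation}\label{eq:almostMono}
r_{l'}\le2r_l\quad\forall l'\ge l.
\end{equation}
The vector $e=(3,2,0)$ satisfies $\ip{\nabla G_j}{e}=-1$ for $j=1,2$. As $\|v_l\|\le\|\nabla F(x_l)\|$,
\begin{equation}\label{eq:lambda}
1-\lambda_l=\ip{v_l+\lambda_l\nabla F(x_l)}{e}\le2\|\nabla F(x_l)\|\,\|e\|\le\tfrac12.
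\end{equation}

\textbf{Step 3: Slow and fast steps.} In a slow step neither constraint increases. So $t_l=\beta_0$, and \eqref{eq:slack} gives $r_{l+1}\ge r_l$ and $r_l\le3\epsilon_l$.

In a fast step, $r_l>\epsilon_l$ and at most one constraint is active. One of the vectors $(1,1,0)$ and $(1,1/2,0)$ is orthogonal to all active gradients. Taking its inner product with $v_l$ yields $\sqrt2\|v_l\|\ge\lambda_l\partial_rF\ge\kappa/4$, so $\kappa/6\le\|v_l\|\le1$. Only an inactive constraint can block the step, so $t_l\ge\min\{\beta_0,\beta\epsilon_l/3\}$. Lemma~\ref{lem:basic}(1) now shows
\begin{equation}\label{eq:fast}
\sum_{l\text{ fast}}\epsilon_l<\infty.
\end{equation}
Moreover, in a fast step some $|G_j|$ grows along $v_l$ at a rate of at least $\kappa\|v_l\|/6$. If a constraint is active, this follows from \eqref{eq:dir}. If none is, $|G_2|$ grows at the rate $\partial_rF\ge\kappa/2$. With $\Delta:=t_l\|v_l\|$ and \eqref{eq:slack}, we obtain
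\[r_{l+1}\ge\max\{\kappa\Delta/6,\ r_l-\Delta\}\ge\kappa r_l/7>\kappa\epsilon_l/7.\]
By induction over both kinds of steps,
\begin{equation}\label{eq:lower}
r_l\ge c_0\epsilon_l\quad\forall l,\qquad c_0:=\min\{\kappa/7,\ r_0/\epsilon_0\}>0.
\end{equation}

\textbf{Step 4: The accumulation points.} By \eqref{eq:fast}, the sum of $\epsilon_l^2$ over the slow $l\in J_k$ is at least $k^2/2$ for large $k$. Let $T_k$ be the part of $J_k$ that begins with its first slow index. By \eqref{eq:almostMono}, $r_l\le6A_k$ from this index on. In particular, $r_l\to0$ and $q_l\to0$. Together with \eqref{eq:lower}, we get $r_l\in[a_k/k,kA_k]$ on $T_k$ for large $k$. Hence $h_l=\xi_k$ on $T_k$ and
\[\sum_{l\in T_k}\theta_l\ge\frac{\beta_0c\,c_0^2}{2k}\sum_{l\in J_k\text{ slow}}\epsilon_l^2\ge\frac{\beta_0c\,c_0^2}{4}\,k.\]
Lemma~\ref{lem:track} completes the proof.
\end{proof}

We can now state our second main result.

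\begin{theorem}\label{thm:mainVar}
Fix the parameters of the method and a nonincreasing sequence of positive tolerances. All runs on all convex problems converge if and only if $\sum_l\epsilon_l^2<\infty$. This remains true if only the backtracking rule or only the boundary rule is allowed.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:l2}. Necessity follows from Theorems~\ref{thm:S1} and~\ref{thm:S2} if $\inf_l\epsilon_l>0$, and from Theorem~\ref{thm:vanish} otherwise.
\end{proof}

The objective in Theorem~\ref{thm:vanish} is only $C^2$ and depends on the tolerances. Our last example shows that for $\epsilon_l=(l+1)^{-\gamma}$, the condition $\gamma>1/2$ is needed even on a single $C^\infty$ problem.

\begin{example}\label{ex:smooth}
Take $\kappa$ and $\delta$ as in the proof of Theorem~\ref{thm:vanish}. Let $w\ge0$ be $C^\infty$ with compact support and $w(r)=r^2$ for $|r|\le1$. Let $\varphi$ be given by Lemma~\ref{lem:phi} with $n'=1$ and $b=w$, and consider in $\R^3$
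\[\min\ \kappa(r+q)+\varphi(r,y)+\varphi(q,-y)\quad\text{s.t.}\quad-r\le0,\ -q\le0.\]
If $\epsilon_l=(l+1)^{-\gamma}$ with $0<\gamma\le1/2$ and $a_0>0$ is small enough, then the run from $(a_0,0,0)$ with the boundary rule does not converge.
\end{example}
\begin{proof}
As long as $r_l+q_l\le1$ and $|y_l|\le1$, we have $\|\nabla F-\kappa(1,1,0)\|\le\delta(r_l+q_l)$. So the steps are of type 1 with $\hat t_l=\beta_0$, and \eqref{eq:lambda} holds with $e=(1,1,0)$. Furthermore,
\begin{equation}\label{eq:y}
y_{l+1}-y_l=t_l\lambda_lc\,\big(r_l^2(1-y_l)-q_l^2(1+y_l)\big),
\end{equation}
which keeps $y_l$ in $[-1,1]$.

Suppose the run is at a point $(a,0,y)$ with small $a>0$. In slow steps, $t_l=\beta_0$, $F$ does not increase, and $r$ and $q$ do not decrease. Until the next fast step we thus have $a\le r_l\le a+a^2$ and $q_l\le a^2$. Such a step occurs because $\epsilon_l\to0$. At that time the second constraint is active: either $q_l=0$, or the previous step was slow and $q_l\le a/2\le\epsilon_{l-1}/2\le\epsilon_l$.

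For the gradients $\kappa(1,1,0)$ and $(0,-1,0)$, equality in \eqref{eq:dir} shows that the solution of \eqref{SP1} is a positive multiple of $(-1,\kappa/(1+\kappa),0)$. The solution depends continuously on the gradients. For small $a$, the fast step is therefore blocked and ends at a point $(0,a',y')$ with $0<a'\le a/4$. By symmetry, the run consists of phases $k=0,1,\dots$ with initial values $a_k$, where $a_{k+1}\le a_k/4$ and the roles of $r$ and $q$ alternate.

Let $l_k$ be the fast step which ends phase $k$. No index $l\ge a_k^{-1/\gamma}$ is slow in this phase, so $l_k\le a_k^{-1/\gamma}+k+1$ by induction. On the other hand, every $l>l_{k-1}$ with $\epsilon_l\ge2a_k$ is a slow step of phase $k$. For large $k$, their number is at least
\[(2a_k)^{-1/\gamma}-(4a_k)^{-1/\gamma}-k-2\ge\tfrac3{16}a_k^{-2}-k-2\ge\tfrac18a_k^{-2}.\]
Assume that $y_l\to\bar y$. If $\bar y<1$, then by \eqref{eq:y} every slow step of a late even phase increases $y_l$ by at least $\beta_0c(1-\bar y)a_k^2/4$. The total increase over these steps does not tend to zero with $k$, which is impossible. Hence $\bar y=1$. The odd phases give $\bar y=-1$ in the same way, which is a contradiction.
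\end{proof}

\section{Conclusion and future work}\label{sec:concl}
\subsection{Conclusion}
We have determined how far the convergence theorem for unconstrained convex MOPs extends to the method of \cite{GPD17} under (A1)--(A3). With a constant tolerance, convergence of bounded runs is guaranteed exactly for Strategy~1 with $\beta_0L\le2$. Outside this range, neither convergence of the iterates nor any rate for the values can be guaranteed, even for one $C^\infty$ objective. With nonincreasing tolerances, square summability is necessary and sufficient for convergence on all convex problems. In particular, $\epsilon_l=(l+1)^{-\gamma}$ with $1/2<\gamma\le1$ makes every run of either strategy converge to a weakly Pareto optimal point, without any restriction on $\beta_0$.

\subsection{Future work}
Several questions are left open by our results.
\begin{itemize}
\item For $C^\infty$ data and vanishing tolerances, we have shown necessity of square summability only for power laws and the boundary rule (Example~\ref{ex:smooth}). Borderline sequences such as $(l\log l)^{-1/2}$ are covered only by the $C^2$ example.
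\item The examples for constant tolerances use functions that are flat at $r=0$. We do not know whether Strategy~2 can fail to converge on convex problems with real analytic data.
\item With nonlinear equality constraints, the natural setting is geodesic convexity as in \cite{BFO12}. It would be interesting to see whether Lemma~\ref{lem:hoffman} leads to the same threshold when the steps are taken with a retraction.
\end{itemize}

\begin{thebibliography}{BDIS95}
\bibitem[AC10]{AC10} H.~Attouch and M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. \emph{Journal of Differential Equations}, 248:1315--1344, 2010.

\bibitem[BCP22]{BCP22} J.~Bolte, C.~W. Combettes, and E.~Pauwels. The iterates of the Frank--Wolfe algorithm may not converge. arXiv:2202.08711, 2022.

\bibitem[BDIS95]{BDIS95} R.~Burachik, L.~M. Gra\~na Drummond, A.~N. Iusem, and B.~F. Svaiter. Full convergence of the steepest descent method with inexact line searches. \emph{Optimization}, 32:137--146, 1995.

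\bibitem[BeP22]{BeP22} M.~Berkemeier and S.~Peitz. Multi-objective trust-region filter method for nonlinear constraints using inexact gradients. arXiv:2208.12094, 2022.

\bibitem[BFO12]{BFO12} G.~C. Bento, O.~P. Ferreira, and P.~R. Oliveira. Unconstrained steepest descent method for multicriteria optimization on Riemannian manifolds. \emph{Journal of Optimization Theory and Applications}, 154:88--107, 2012.

\bibitem[BP22]{BP22} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Mathematical Programming}, 195:553--603, 2022.

\bibitem[DI04]{DI04} L.~M. Gra\~na Drummond and A.~N. Iusem. A projected gradient method for vector optimization problems. \emph{Computational Optimization and Applications}, 28:5--29, 2004.

\bibitem[DS05]{DS05} L.~M. Gra\~na Drummond and B.~F. Svaiter. A steepest descent method for vector optimization. \emph{Journal of Computational and Applied Mathematics}, 175:395--414, 2005.

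\bibitem[FD14]{FD14} E.~H. Fukuda and L.~M. Gra\~na Drummond. A survey on multiobjective descent methods. \emph{Pesquisa Operacional}, 34:585--620, 2014.

\bibitem[FS00]{FS00} J.~Fliege and B.~F. Svaiter. Steepest descent methods for multicriteria optimization. \emph{Mathematical Methods of Operations Research}, 51:479--494, 2000.

\bibitem[GGK05]{GGK05} J.~C. Gilbert, C.~C. Gonzaga, and E.~Karas. Examples of ill-behaved central paths in convex optimization. \emph{Mathematical Programming}, 103:63--94, 2005.

\bibitem[GPD17]{GPD17} B.~Gebken, S.~Peitz, and M.~Dellnitz. A descent method for equality and inequality constrained multiobjective optimization problems. arXiv:1712.03005, 2017.

\bibitem[Hof52]{Hof52} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem[Wol72]{Wol72} P.~Wolfe. On the convergence of gradient methods under constraint. \emph{IBM Journal of Research and Development}, 16:407--411, 1972.

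\bibitem[Zou60]{Zou60} G.~Zoutendijk. \emph{Methods of Feasible Directions}. Elsevier, 1960.
\end{thebibliography}

\end{document}
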